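# Exact MSE Expressions for Implicitly Defined Estimators with Asymmetric, Multimodal and Multivariate Objective Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact mean square error (MSE) expressions are derived for implicitly defined estimators (IDEs) of non-random parameters. Mehmetcik, Orguner and Candan showed that binary test probabilities determine the MSE when the parameter is scalar and the objective function is symmetric and unimodal. All three restrictions are removed here. For a scalar parameter and at most $k$ peaks, tests among $2k$ parameter values suffice, without symmetry or smoothness. For $J$ parameters and a regular objective function, tests among $J+1$ values give the whole MSE matrix in the unimodal case. Tests among $k(J+1)$ values suffice for $k$ peaks under a sign condition, and a further expression covers regular objective functions without that condition. The number $k(J+1)$ is shown to be optimal for every $J$ and $k$. In particular, binary test probabilities do not determine the MSE for $J\ge2$, even for maximum likelihood estimation with a quadratic log-likelihood.

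## 1. Introduction

The MSE of an estimator can be studied through lower bounds or through expressions that predict its value. For random parameters, the Ziv-Zakai bound (ZZB) [2] reduces estimation to binary testing, and its vector and $M$-ary versions are given in [3]. The scalar ZZB without valley filling is tight for a symmetric and unimodal posterior density [3], and Jeong, Dytso and Cardone [4] showed that this condition is also necessary. For non-random parameters, the usual predictors are Taylor expansions [5] and the method of interval errors [6]. Both are approximations.

Mehmetcik, Orguner and Candan [1] found an exact counterpart of the ZZB for an IDE $\hat\theta=\arg\max_t L(t)$. Their Theorem 1 states that if $t$ is scalar and $L$ is strictly unimodal and symmetric about $\hat\theta$, then for every fixed $\theta$

$$
\mathbb E[(\hat\theta-\theta)^2]=2\int_{-\infty}^{\infty}|\epsilon|\,P\big(L(\theta+2\epsilon)\ge L(\theta)\big)\,d\epsilon. \tag{1}
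$$

For other objective functions they use (1) as an approximation. With nuisance parameters, their test involves maxima over a continuum, which they approximate by binary tests.

This paper asks which tests give the exact MSE once these restrictions are dropped. We give expressions that

- use $2k$ hypotheses for a scalar parameter and at most $k$ peaks (Theorem 1),
- contain (1) as a special case (Proposition 1),
- give the MSE matrix of $J$ parameters with $k(J+1)$ hypotheses under a sign condition, and with a bounded number of hypotheses without it (Theorem 2).

We also prove that no expression of any form can use fewer than $k(J+1)$ hypotheses (Theorem 3).

Exact results of other kinds are available. For a monotone estimating equation, the distribution function of the estimate is the probability of a sign event [7]. Proposition 1 is a finite-difference form of that observation. Kac-Rice and related formulas describe the density of a maximizer [8, 9, 10]. They require the joint law of the gradient and Hessian and, with several peaks, an event involving the entire objective function. The expressions below use only comparisons among a bounded number of its values.

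The proofs draw on several earlier ideas. The weights in Theorem 1 are Banchoff's vertex indices [11], and detecting a nonzero count by a polynomial is the idea behind Rice series [12]. The closest precedent for Theorem 2 is the formula of Lachièze-Rey [13], which gives the mean Euler characteristic of a planar excursion set from three-point probabilities. The closest precedent for Theorem 3 is due to Halpern, Hossain and Tucker-Foltz [14]: for unrestricted random rankings of a finite set, the rankings of proper subsets do not determine the law of the top element. Theorem 3 gives the exact threshold under shape constraints, using Cayley's differential operator [15].

Notation: Lowercase letters denote scalars and vectors, $[t]_i$ is the $i$th element of $t$, and $e_i$ is the $i$th unit vector. The identity matrix is $I$ and $\mathbb 1\{\cdot\}$ is an indicator. The letter $C$ denotes positive constants that may change between occurrences.

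## 2. Problem Definition

The measurements $x$ have an arbitrary fixed distribution, and the true parameter is $\bar\theta\in\Theta\subseteq\mathbb R^J$. The objective function $L(t)=\mathcal L(x;t)$ is jointly measurable, and assumptions on it are understood to hold almost surely. For $\hat\theta=\arg\max_{t\in\Theta}L(t)$ we calculate $\mathbb E[g(\hat\theta)]$. The choice $g(t)=[t-\bar\theta]_i[t-\bar\theta]_j$ gives the elements of the MSE matrix.

We write $s\succ t$ if $L(s)>L(t)$, with ties broken in a fixed lexicographic order. The lowest-ranked of $t_1,\dots,t_m$ is denoted by $\operatorname{low}(t_1,\dots,t_m)$.

An expression has **order $r$** if it depends on the model only through probabilities of events determined by comparing $L$ at $r$ or fewer fixed parameter values. Sums, integrals and limits of such probabilities are allowed. Thus (1) has order 2, whereas the direct expression for a grid search has order equal to the grid size.

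For an integer $k\ge1$, define $q_1,\dots,q_k$ by

$$
Q(z)=1-\prod_{i=1}^k\Big(1-\frac zi\Big)=\sum_{m=1}^kq_mz^m. \tag{2}
$$

Then $Q(0)=0$ and $Q(1)=\dots=Q(k)=1$. For $k=1$ we have $q_1=1$, and for $k=2$ we have $(q_1,q_2)=(3/2,-1/2)$.

## 3. Case of a Scalar Parameter with Asymmetric and Multimodal Objective Functions

A function $L$ is *strictly quasi-concave* on a convex set if $L(t)>\min\{L(s),L(u)\}$ whenever $t$ lies strictly between two points $s,u$ of the set. For an interval $\Theta$, we say that $L$ has *at most $k$ peaks* if $\Theta$ is a union of $k$ intervals on each of which $L$ is strictly quasi-concave. These intervals may depend on $x$.

For a finite grid $G\subset\Theta$, let $\hat\theta_G$ be its highest-ranked point, and put

$$
D_G(t)=1-\#\{s\in G:\ s\text{ is adjacent to }t\text{ and }s\succ t\}.
$$

**Theorem 1.** *Let $L$ have at most $k$ peaks. For every grid $G$ and function $g$,*

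$$
\boxed{\ \mathbb E[g(\hat\theta_G)]=\sum_{m=1}^kq_m\sum_{t_1,\dots,t_m\in G}\mathbb E\Big[g\big(\operatorname{low}(t_1,\dots,t_m)\big)\prod_{i=1}^mD_G(t_i)\Big],\ } \tag{3}
$$

*and the right-hand side has order $2k$.*

*Suppose also that $L$ is continuous at $\hat\theta$, that $\sup_{|t-\hat\theta|\ge\epsilon}L(t)<L(\hat\theta)$ for all $\epsilon>0$, and that $g$ is bounded and continuous. Then (3) converges to $\mathbb E[g(\hat\theta)]$ along any sequence of grids with $\operatorname{dist}(t,G)\to0$ for every $t\in\Theta$.*

**Proof:** See Appendix A. The weights $D_G$ count the runs of grid points above a level, and $Q$ turns this count into the indicator that there is at least one run. ∎

The limit gives the MSE directly when $\Theta$ is bounded. Otherwise one takes $g(t)=\min\{(t-\bar\theta)^2,T\}$ and then lets $T\to\infty$. With a single peak, no continuity is needed and the error has an explicit bound.

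**Proposition 1.** *Let $L$ increase strictly up to $\hat\theta$ and decrease strictly after it. For $\theta\in\Theta$ and $0<a\le1$, put $V=\mathbb E[(\hat\theta-\theta)^2]$ and*

$$
\widehat V_a=2\int|\epsilon|\,P\big(L(\theta+(1+a)\epsilon)\ge L(\theta+(1-a)\epsilon)\big)\,d\epsilon,
$$

*where the integral runs over those $\epsilon$ with $\theta+(1+a)\epsilon\in\Theta$. For $a<1$,*

$$
\frac V{(1+a)^2}\le\widehat V_a\le\frac V{(1-a)^2}, \tag{4}
$$

*so that $V=\lim_{a\to0}\widehat V_a$. If $\Theta=\mathbb R$ and $L$ is symmetric about $\hat\theta$, then $\widehat V_a=V$ for every $a$, and the case $a=1$ is (1).*

**Proof:** For $\epsilon>0$, the event in the integrand contains $\{\hat\theta-\theta\ge(1+a)\epsilon\}$ and is contained in $\{\hat\theta-\theta>(1-a)\epsilon\}$. The first of these is empty when $\theta+(1+a)\epsilon\notin\Theta$. Under symmetry, the event equals $\{\hat\theta-\theta\ge\epsilon\}$. The mirrored statements hold for $\epsilon<0$. Integrating against $2|\epsilon|$ proves the claims. ∎

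**Example 1.** Let $x$ be exponential with mean $\bar\theta$, and let $L(t)=-\ln t-x/t$ on $(0,\infty)$. The maximum likelihood (ML) estimate is $x$, and its MSE is $\bar\theta^2$. For $t>\bar\theta$,

$$
P\big(L(t)\ge L(\bar\theta)\big)=(t/\bar\theta)^{-t/(t-\bar\theta)},
$$

which behaves like $\bar\theta/t$ for large $t$. The integral in (1) is therefore infinite, while $\widehat V_a\to\bar\theta^2$ by (4).

## 4. Extension to the Case with Several Unknown Parameters

We now calculate the whole MSE matrix, so any of the $J$ parameters may be regarded as nuisance parameters. Define

$$
D_v(t)=1-\mathbb 1\{t+v\succ t\}-\mathbb 1\{t-v\succ t\}
$$

and

$$
W_\delta(t)=\frac1{(8\delta)^J}\sum_R\det(R)\det(2I+R)\prod_{i=1}^JD_{\delta(2I+R)e_i}(t), \tag{5}
$$

where $R$ runs over the $J\times J$ signed permutation matrices. When the product is expanded, each term compares $t$ with at most $J$ other points.

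Let $\Theta$ be bounded and open, and assume the following.

- **A1.** $L$ is twice continuously differentiable on $\mathbb R^J$ and attains its maximum over $\Theta$.
- **A2.** The stationary points of $L$ in the closure of $\Theta$ lie in $\Theta$, have nonsingular Hessians and have distinct values of $L$. Their number is at most a constant $n$.
- **A3.** Let $M$ be the supremum of $\|\nabla^2L\|$ within distance one of $\Theta$. The following random variables are uniformly integrable:
$$
N_\delta=\delta^{-J}\operatorname{vol}\{t\in\Theta:\|\nabla L(t)\|\le M\delta\},\qquad\delta>0.
$$

List the stationary points as $\hat\theta=c_1\succ c_2\succ\cdots$, and put $s_j=\operatorname{sgn}\det(-\nabla^2L(c_j))$. Every local maximum has $s_j=1$.

**Theorem 2.** *Assume A1–A3, and let $g$ be bounded and continuous on $\Theta$.*

*(a) If every partial sum $s_1+\dots+s_j$ lies in $\{1,\dots,k\}$, then*

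$$
\boxed{\ \mathbb E[g(\hat\theta)]=\sum_{m=1}^kq_m\lim_{\delta_1\to0}\cdots\lim_{\delta_m\to0}\int_{\Theta^m}\mathbb E\Big[g\big(\operatorname{low}(t_1,\dots,t_m)\big)\prod_{i=1}^mW_{\delta_i}(t_i)\Big]dt_1\cdots dt_m.\ } \tag{6}
$$

*This expression has order $k(J+1)$.*

*(b) Suppose instead that at most $k$ of the $s_j$ equal $1$. Put $\phi_\rho(u)=\max\{0,1-\|u\|/\rho\}$. Then (6) holds with $W_{\delta_i}(t_i)$ replaced by*

$$
\frac12W_{\delta_i}(t_i)\Big(1+\int_\Theta\phi_\rho(t_i-t')\,W_{\delta_i'}(t')\,dt'\Big), \tag{7}
$$

*where the $2m$ step sizes tend to zero one at a time and then $\rho\to0$. This expression has order $2k(J+1)$.*

**Proof:** See Appendix B. The coefficients in (5) are chosen so that $W_\delta$ concentrates mass $s_j$ at $c_j$, whatever the Hessian at that point. ∎

Part (b) always applies with $k=n$, so it places no further restriction on the shape of $L$. If $\hat\theta$ is the only stationary point, part (a) gives an expression of order $J+1$:

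$$
\boxed{\ \operatorname{MSE}(\bar\theta)=\lim_{\delta\to0}\int_\Theta(t-\bar\theta)(t-\bar\theta)^{\mathrm T}\,\mathbb E[W_\delta(t)]\,dt.\ } \tag{8}
$$

**Remark 1.** Suppose that $L$ is smaller on $\partial\Theta$ than at every $c_j$. By Morse theory [16], the partial sums in (a) are then the Euler characteristics of the sets $\{t\in\Theta:L(t)\ge u\}$, with $u$ just below $L(c_j)$. Hence (a) applies when these sets have at most $k$ components, each contractible.

**Remark 2.** A3 holds if $M\min_j\|t-c_j\|\le K\|\nabla L(t)\|$ on $\Theta$ for a random $K$ with $\mathbb E[K^J]<\infty$, since then $N_\delta\le CK^J$. Section 6 verifies A3 for a class of multimodal Gaussian models.

Under the vector form of the assumptions of [1], neither a limit nor smoothness is needed.

**Proposition 2.** *Let $\Theta=\mathbb R^J$ and $L(t)=\varphi\big((t-\hat\theta)^{\mathrm T}A(t-\hat\theta)\big)$, where the strictly decreasing function $\varphi$ and the positive definite matrix $A$ may depend on $x$. Let $\kappa$ be the condition number of $A$, and assume $\mathbb E[\kappa^J(\|\hat\theta\|^2+\kappa^2)]<\infty$. If $T_\delta$ denotes the integral in (8), then for every $\delta>0$*

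$$
\operatorname{MSE}(\bar\theta)=\tfrac13(4T_\delta-T_{2\delta}).
$$

**Proof:** See the end of Appendix B. ∎

Symmetry and regularity can also be dropped together, at the cost of order $2^J$. The argument adapts the free-set identity for convex geometries [17] and Doignon's parity argument [18].

**Proposition 3.** *Let $L$ be strictly quasi-concave on a bounded convex set $\Theta$, and let $G=\Theta\cap\delta\mathbb Z^J$ be nonempty. Call a nonempty $F\subseteq G$ free if every grid point in its convex hull is a vertex of that hull. Free sets have at most $2^J$ points, and*

$$
\mathbb E[g(\hat\theta_G)]=\sum_{F\text{ free}}(-1)^{|F|-1}\,\mathbb E[g(\operatorname{low}F)].
$$

**Proof:** Consider $\sum_{\emptyset\ne S\subseteq G}(-1)^{|S|-1}g(\operatorname{low}S)$. The point of rank $j$ has coefficient $(1-1)^{j-1}$, so the sum equals $g(\hat\theta_G)$. By strict quasi-concavity, $\operatorname{low}S=\operatorname{low}F$, where $F$ is the vertex set of the convex hull of $S$. For fixed $F$, the set $S$ ranges over $F\subseteq S\subseteq G\cap\operatorname{conv}F$, and the signs cancel unless $F$ is free. Finally, among more than $2^J$ grid points, two have integer coordinates of the same parities. Their midpoint is a grid point that is not a vertex. ∎

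## 5. Minimum Number of Hypotheses

The next result shows that fewer hypotheses do not suffice, even if the joint distributions of the values of $L$ are known in full.

**Theorem 3.** *For all $J,k\ge1$ there are an objective function, a box $\Theta$ and two measurement densities $p_+,p_-$ with the following properties.*

1. *Under both densities, $L$ has exactly $k$ local maxima in $\Theta$ and satisfies the assumptions of Theorem 2(a) and 2(b). For $J=1$ it satisfies those of Theorem 1. For $k=1$ it is a concave quadratic.*
2. *For every $r<k(J+1)$ and all $t_1,\dots,t_r$, the vector $(L(t_1),\dots,L(t_r))$ has the same distribution under $p_+$ and $p_-$.*
3. *The bias of $\hat\theta$ is the same under both densities, but the difference of the MSE matrices is positive definite.*

*Hence the orders in Theorem 1, Theorem 2(a) and Proposition 2 are the smallest possible.*

**Proof:** See Appendix C. Each peak is a random quadratic, and the density is perturbed in a way that can be detected only by using at least $J+1$ points at every peak. ∎

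The obstruction remains when the objective function is a correctly specified likelihood.

**Corollary 1 (ML estimation).** *For $J\ge2$ there are two models $f_\pm(x;t)$, $t\in\mathbb R^J$, with concave quadratic log-likelihoods and the following property. At the true value $\bar\theta$, the likelihood ratios among any $J$ parameter values have the same joint distribution in both models, but the ML estimators have different MSE matrices.*

**Proof:** For $k=1$, Appendix C uses $L(t)=h-(t-c)^{\mathrm T}A(t-c)$ and perturbs a density $p$ that only needs to be bounded below near $(A,c,h)=(I,e_1,0)$. Choose $p$ so that $A$ is uniform near $I$, $h$ is an independent standard normal variable, and $c$ given $(A,h)$ is $\mathcal N(\bar\theta,(2A)^{-1})$.

Integration over $c$ gives $\mathbb E_p[e^{L(t)-L(\bar\theta)}]=1$. This expectation involves $2\le J$ points and $p=(p_++p_-)/2$, so it also equals one under $p_\pm$. Thus $f_\pm(x;t)=e^{L(t)-L(\bar\theta)}p_\pm(x)$ are densities. They equal $p_\pm$ at $t=\bar\theta$, and their ML estimate is $c$. Properties 2 and 3 give the claim. ∎

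## 6. Application to ML Estimation with Periodic Mean Models in Gaussian Noise

Let $x\in\mathbb R^d$ be Gaussian with covariance $\sigma^2I$, and let $L(t)=-\frac12\|x-\mu(t)\|^2$. Complex measurements are included by separating real and imaginary parts. The true mean need not be $\mu(\bar\theta)$, so model mismatch is allowed. Differences of $L$ are affine in $x$, so all the probabilities in our expressions are Gaussian probabilities of polyhedra.

**Proposition 4.** *Let $\Theta=(-\pi,\pi)^J$. Suppose that $\mu$ has trigonometric polynomial elements, is injective modulo $2\pi$, and has a Jacobian of rank $J$ everywhere. Then A1–A3 hold for every $\sigma>0$.*

**Proof:** See Appendix D. ∎

Theorem 2(b) therefore gives the exact MSE matrix of these models at every noise level, including the threshold region.

**Example 2 (Frequency estimation).** The means $\alpha e^{\mathrm jl^{\mathrm T}t}$ satisfy Proposition 4 when $\alpha\ne0$ is known and $l$ ranges over a finite subset of $\mathbb Z^J$ containing $e_1,\dots,e_J$. In the scalar problem of [1, Example 1] with $N\ge2$ samples, $L$ is a trigonometric polynomial of degree $N-1$. It has at most $N-1$ local minima per period, and hence at most $N$ peaks on $\Theta$. Theorem 1 applies with order $2N$.

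## 7. Conclusions

The reduction of the MSE to test probabilities does not require symmetry, unimodality or a scalar parameter. Asymmetry costs no additional hypotheses. For the classes in Theorems 1 and 2(a), the number of hypotheses needed is exactly $k(J+1)$, and the binary test of [1] corresponds to $k=J=1$.

Two gaps remain. The order in Theorem 2(b) is shown to be optimal only within a factor of two, and the order $2^J$ for nonsmooth vector problems is not shown to be optimal. The expressions also contain terms of both signs, and no claim is made about their numerical efficiency for large $k$ or $J$.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $z_1\succ z_2\succ\cdots$ be finitely many points with weights $w_j$ whose partial sums $X_j=w_1+\dots+w_j$ lie in $\{1,\dots,k\}$. Then*

$$
\sum_{m=1}^kq_m\sum_{j_1,\dots,j_m}w_{j_1}\cdots w_{j_m}\,g\big(\operatorname{low}(z_{j_1},\dots,z_{j_m})\big)=g(z_1).
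$$

**Proof:** Put $X_0=0$. The lowest point of a tuple is $z_j$ exactly when its largest index is $j$. Such tuples have total weight $X_j^m-X_{j-1}^m$. The coefficient of $g(z_j)$ is therefore $Q(X_j)-Q(X_{j-1})$, which is one for $j=1$ and zero otherwise. ∎

Rank the points of $G$ and give them the weights $D_G$. Then $X_j$ equals $j$ minus the number of adjacent pairs among the top $j$ points. This is the number of runs of consecutive grid points that they form.

On an interval where $L$ is strictly quasi-concave, a grid point between two of the top $j$ points is itself among the top $j$. Each of the $k$ intervals thus meets at most one run, so $1\le X_j\le k$. Lemma 1 gives (3) after taking expectations. Each term obtained by expanding the product in (3) involves $t_1,\dots,t_m$ and at most one neighbor of each. Hence the order is $2k$.

For the limit, choose $t_G\in G$ with $t_G\to\hat\theta$. Then $L(\hat\theta_G)\ge L(t_G)\to L(\hat\theta)$, and the separation assumption forces $\hat\theta_G\to\hat\theta$. Bounded convergence completes the proof. ∎

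## Appendix B. Proofs of Theorem 2 and Proposition 2

For a signed permutation matrix $R$, put $B=2I+R$ and $v_i=Be_i$. Since $R$ is orthogonal, $\det B>0$ and the singular values of $B$ lie in $[1,3]$. For a nonsingular symmetric matrix $A$, put $a_i=v_i^{\mathrm T}Av_i$ and

$$
w_A(y)=8^{-J}\sum_R\det R\,\det B\prod_{i=1}^J\operatorname{sgn}(a_i)\,\mathbb 1\{|v_i^{\mathrm T}Ay|<|a_i|/2\}.
$$

**Lemma 2.** $\int w_A(y)\,dy=\operatorname{sgn}\det A$.

**Proof:** Substituting $z=B^{\mathrm T}Ay$ in each term gives

$$
\int w_A(y)\,dy=\frac{8^{-J}}{|\det A|}\sum_R\det R\prod_ia_i.
$$

Write $Re_i=\tau_ie_{\pi(i)}$ with $\tau_i=\pm1$. Then $\det R=\operatorname{sgn}(\pi)\prod_i\tau_i$ and

$$
a_i=4A_{ii}+A_{\pi(i)\pi(i)}+4\tau_iA_{i\pi(i)}.
$$

Thus $\sum_{\tau_i}\tau_ia_i=8A_{i\pi(i)}$, and summing over $\pi$ gives $\sum_R\det R\prod_ia_i=8^J\det A$. ∎

Let $\nu$ be the signed measure with mass $s_j$ at each $c_j$.

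**Lemma 3.** *Assume A1–A2, and put $b=\frac92\sqrt J$. For $\delta\le1/3$,*

$$
\int_\Theta|W_\delta(t)|\,dt\le C N_{b\delta}, \tag{9}
$$

*where $C$ depends only on $J$. For each fixed $x$, the right-hand side stays bounded as $\delta\to0$. Moreover, $\int_\Theta FW_\delta\,dt\to\int F\,d\nu$ for every bounded measurable $F$ that is continuous at the $c_j$.*

**Proof:** Taylor's theorem gives

$$
|L(t\pm\delta v_i)-L(t)\mp\delta v_i^{\mathrm T}\nabla L(t)|\le\tfrac92M\delta^2.
$$

If $|v_i^{\mathrm T}\nabla L(t)|>\frac92M\delta$, exactly one of $t\pm\delta v_i$ ranks above $t$, so $D_{\delta v_i}(t)=0$. Since the singular values of $B$ are at least one, $W_\delta(t)\ne0$ implies $\|\nabla L(t)\|\le bM\delta$. Together with $|W_\delta|\le C\delta^{-J}$, this proves (9).

By A2 and compactness, $\|\nabla L(t)\|\ge\lambda\min_j\|t-c_j\|$ on $\Theta$ for some $\lambda=\lambda(x)>0$. Hence $N_{b\delta}$ stays bounded, and on $\Theta$ the function $W_\delta$ vanishes outside the balls of radius $bM\delta/\lambda$ about the $c_j$.

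Fix a stationary point $c$ and put $A=-\nabla^2L(c)$. At $t=c+\delta y$,

$$
\delta^{-2}\big(L(t\pm\delta v_i)-L(t)\big)\to\mp v_i^{\mathrm T}Ay-a_i/2. \tag{10}
$$

If $|v_i^{\mathrm T}Ay|>|a_i|/2$, the two limits have opposite signs. If $|v_i^{\mathrm T}Ay|<|a_i|/2$, both have the sign of $-a_i$. The remaining $y$ form a null set because $Av_i\ne0$. Therefore $\delta^JW_\delta(c+\delta y)\to w_A(y)$ for almost every $y$. Dominated convergence on each ball and Lemma 2 give the last claim. ∎

**Passing to expectations.** Consider a kernel

$$
F(t_1,\dots,t_l)=g\big(\operatorname{low}(t_1,\dots,t_m)\big)\,\phi(t_1,\dots,t_l),
$$

where $m\le l$ and $\phi$ is bounded and continuous. We claim that

$$
\mathbb E\int_{\Theta^l}F\prod_{i=1}^lW_{\delta_i}(t_i)\,dt_i\ \longrightarrow\ \mathbb E\int F\,d\nu^{\otimes l} \tag{11}
$$

when the $\delta_i$ tend to zero one at a time, in any order.

Consider the step in which $\delta_i\to0$. Each other variable is either already integrated against $\nu$, or is still integrated against a bounded function $W_{\delta_j}$. Level sets of $L$ in $\Theta$ have zero volume, since $\nabla L$ has finitely many zeros. We may therefore assume that no variable of the second kind has the same value of $L$ as a stationary point.

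Then $F$ is continuous in $t_i$ at each stationary point $c$. This is clear if $i>m$, or if $L(c)$ differs from the smallest value of $L$ at the other arguments of $\operatorname{low}$. If the two values are equal, then by A2 every other argument attaining that value is $c$ itself. In that case $\operatorname{low}$ equals $c$ or $t_i$, and continuity follows again.

Lemma 3 and dominated convergence in the other variables now replace $W_{\delta_i}(t_i)\,dt_i$ by $\nu(dt_i)$ for almost every $x$. By (9) and $|\nu|(\Theta)\le n$, the whole integral is bounded by $CN_{b\delta_i}$, where $C$ is non-random and may depend on the step sizes still fixed. A3 allows the limit to pass through the expectation. Repeating the step proves (11).

**Proof of Theorem 2.** For (a), apply (11) with $l=m$ and $\phi=1$, and then Lemma 1 with $z_j=c_j$ and $w_j=s_j$.

For (b), expand the product of the factors (7) and apply (11) to each term. The result is the expectation of the sum in Lemma 1 with weights

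$$
w_j=\tfrac12s_j\Big(1+\sum_is_i\,\phi_\rho(c_j-c_i)\Big).
$$

These weights are bounded by $(n+1)/2$. They equal $\mathbb 1\{s_j=1\}$ once $\rho$ is smaller than all distances between stationary points. Since $s_1=1$, their partial sums then lie in $\{1,\dots,k\}$. Lemma 1 and bounded convergence prove (b).

Each term of a factor $W$ involves at most $J+1$ points, including its base point. There are at most $k$ factors in (a) and $2k$ in (b), which gives the stated orders. ∎

**Proof of Proposition 2.** At $t=\hat\theta+\delta y$, the difference $L(t\pm\delta v_i)-L(t)$ has exactly the sign of the right-hand side of (10). Thus $\delta^JW_\delta(\hat\theta+\delta y)=w_A(y)$ for almost every $y$. The function $w_A$ is even, is bounded by a constant depending on $J$, vanishes for $\|y\|>b\kappa$, and has integral one. The moment assumption justifies Fubini's theorem, and

$$
T_\delta=\operatorname{MSE}(\bar\theta)+\delta^2\,\mathbb E\int yy^{\mathrm T}w_A(y)\,dy.
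$$

The last term cancels in $4T_\delta-T_{2\delta}$. ∎

## Appendix C. Proof of Theorem 3

Let $\mathcal P$ be the vector space of polynomials of degree at most two on $\mathbb R^J$. For $u\in\mathcal P$, let $\partial_u$ denote differentiation in the direction $u$ of a function on $\mathcal P$. With $\ell_0=1$ and $\ell_i(t)=[t]_i$, define the constant-coefficient operator

$$
\Omega=\det\big[\partial_{\ell_i\ell_j}\big]_{i,j=0}^J.
$$

Using another basis of the affine functions multiplies this operator by the squared determinant of the change of basis.

We use the symmetric Cayley identity, due to Gårding [15, Theorem 2.2]. For a symmetric positive definite $J\times J$ matrix $X$, let $\partial$ be the matrix with elements $\partial_{ii}=\partial/\partial X_{ii}$ and $\partial_{ij}=\frac12\partial/\partial X_{ij}$ for $i\ne j$. Then

$$
\det(\partial)(\det X)^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{J-1}2\big)(\det X)^{s-1}. \tag{12}
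$$

**Lemma 4.** *Write a strictly concave quadratic as $h-(t-c)^{\mathrm T}A(t-c)$. For every smooth function $F(c,h)$,*

$$
\Omega F=\frac{\gamma}{\det A}\Big(2\,\partial_hF+\operatorname{tr}(A^{-1}\nabla_c^2F)\Big),\qquad\gamma=\frac{(-1)^JJ!}{2^{J+1}}.
$$

**Proof:** Fix the quadratic at which $\Omega F$ is evaluated, and put $y=A^{1/2}(t-c)$. Write nearby quadratics as $\alpha+\beta^{\mathrm T}y-y^{\mathrm T}Xy$, so that the fixed one has $\beta=0$ and $X=I$. In the basis $1,[y]_1,\dots,[y]_J$, expansion of the determinant gives

$$
(\det A)\,\Omega=(-1)^J\Big(\partial_\alpha\det(\partial)+\sum_{i,j}[\operatorname{adj}\partial]_{ij}\,\partial_{\beta_i}\partial_{\beta_j}\Big). \tag{13}
$$

The peak lies at $y=\frac12X^{-1}\beta$ and has height $\alpha+\frac14\beta^{\mathrm T}X^{-1}\beta$. At $\beta=0$ neither depends on $X$, so the first term of (13) contributes zero. Also at $\beta=0$,

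$$
\nabla_\beta^2F=\tfrac12(\partial_hF)X^{-1}+\tfrac14X^{-1}SX^{-1},\qquad S=A^{-1/2}(\nabla_c^2F)A^{-1/2},
$$

where $\partial_hF$ and $S$ do not depend on $X$.

Differentiating (12) at $s=0$ gives $\det(\partial)\ln\det X=2^{1-J}(J-1)!/\det X$. Since $\partial_{ij}\ln\det X=[X^{-1}]_{ij}$ and $\sum_{i,j}[\operatorname{adj}\partial]_{ij}\partial_{ij}=J\det(\partial)$, we obtain

$$
\sum_{i,j}[\operatorname{adj}\partial]_{ij}[X^{-1}]_{ij}=\frac{2^{1-J}J!}{\det X}.
$$

Differentiating this identity in the direction $-S$ gives

$$
\sum_{i,j}[\operatorname{adj}\partial]_{ij}[X^{-1}SX^{-1}]_{ij}=\frac{2^{1-J}J!}{\det X}\operatorname{tr}(X^{-1}S).
$$

Substitution into (13) at $X=I$ proves the lemma. ∎

**Construction.** Take $\Theta=(0,k+1)\times(-1,1)^{J-1}$. Choose a smooth function $w$ on $\mathbb R$ with $w(u)=-(u-i)^2$ near each $i=1,\dots,k$. Require its only other stationary points to be $k-1$ nondegenerate minima with distinct values. Put

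$$
L_0(t)=w([t]_1)-\sum_{j=2}^J[t]_j^2.
$$

Let $\chi_1,\dots,\chi_k$ be smooth functions with disjoint supports, with $\chi_i=1$ near $ie_1$. The measurement is $x=(x_1,\dots,x_k)\in\mathcal P^k$, identified with its coefficient vector, and

$$
L(t)=L_0(t)+\sum_{i=1}^k\chi_i(t)\,x_i(t).
$$

For $k=1$, take $w(u)=-(u-1)^2$ and $\chi_1=1$ everywhere.

For $x$ in a sufficiently small ball $U$ about zero, $L$ has $2k-1$ nondegenerate stationary points in $\Theta$, close to those of $L_0$. The $k$ maxima rank above the others, which have sign $-1$. The inequality in Remark 2 holds with a constant $K$. Near $ie_1$,

$$
L(t)=h_i-(t-c_i)^{\mathrm T}A_i(t-c_i),
$$

where the peaks are now indexed by position. The triple $(A_i,c_i,h_i)$ is a smooth coordinate system for $x_i$, with $dx_i=C\det A_i\,dA_i\,dc_i\,dh_i$.

Let $\Omega_i$ denote $\Omega$ acting on $x_i$. Choose a function with compact support in $U$ of the form

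$$
\psi=\psi_0(A_1,c_1,\dots,A_k,c_k)\prod_{i=1}^k\psi_1(h_i),
$$

where $\psi_0$ and $\psi_1$ are smooth, nonnegative and not identically zero. With $p$ the uniform density on $U$, put

$$
p_\pm=p\pm\eta\,\Omega_1\cdots\Omega_k\psi.
$$

The perturbation is bounded and integrates to zero, so $p_\pm$ are densities for small $\eta>0$. The heights $h_i$ are almost surely distinct under both. This establishes property 1.

**Equality of the distributions.** Take $r<k(J+1)$ points. For some $i$, at most $J$ of them lie in the support of $\chi_i$. Choose a nonzero affine function $\ell_0'$ vanishing at those points, and extend it to a basis $\ell_0',\dots,\ell_J'$. Adding a multiple of $\ell_0'\ell_j'$ to $x_i$ changes none of the $r$ values of $L$.

Expand $\Omega_i$ along its first row in this basis. The perturbation becomes a sum of terms $\partial_{\ell_0'\ell_j'}\zeta_j$, where the derivative acts on $x_i$ and each $\zeta_j$ is smooth with compact support. A bounded measurable function of the $r$ values is constant along lines in the direction $\ell_0'\ell_j'$. Its integral against each term is therefore zero. This proves property 2.

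**Difference of the MSE matrices.** Put $\Delta_i=\operatorname{tr}(A_i^{-1}\nabla_{c_i}^2)$, and let $F$ be a smooth function of the peak locations and heights. Integrate by parts in $x$, apply Lemma 4 to each peak, change coordinates, and integrate by parts again. The factors $\det A_i$ cancel, leaving

$$
\mathbb E_+F-\mathbb E_-F=\gamma'\int F\,\prod_{i=1}^k(\Delta_i-2\partial_{h_i})\psi\ dA\,dc\,dh, \tag{14}
$$

with a constant $\gamma'\ne0$. By mollification, (14) also holds for locally bounded measurable $F$.

Almost surely, $g(\hat\theta)=\sum_iF_i$ with $F_i=g(c_i)\,\mathbb 1\{h_i>h_j\text{ for all }j\ne i\}$. Take $g$ smooth and insert $F_i$ into (14).

- Terms containing $\Delta_j$ with $j\ne i$ vanish on integration over $c_j$.
- Integrating each factor $-2\psi_1'(h_j)$ over $h_j<h_i$ gives $-2\psi_1(h_i)$.
- The term containing $\partial_{h_i}$ then vanishes, since $\int\psi_1'\psi_1^{k-1}=0$.

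Only the term containing $\Delta_i$ remains. Integrating it by parts and summing over $i$ gives

$$
\mathbb E_+g(\hat\theta)-\mathbb E_-g(\hat\theta)=\gamma''\sum_{i=1}^k\int\psi_0\operatorname{tr}\big(A_i^{-1}\nabla^2g(c_i)\big)\,dA\,dc,
$$

where $\gamma''=\gamma'(-2)^{k-1}\int\psi_1^k\ne0$. By exchanging the labels $\pm$ if necessary, take $\gamma''>0$. The difference is zero for affine $g$. It is positive for $g(t)=(u^{\mathrm T}(t-\bar\theta))^2$ with any $u\ne0$. This proves property 3. ∎

## Appendix D. Proof of Proposition 4

We use the normal-bundle argument for distance functions [16, §6]. Let $H(t)$ be the Jacobian of $\mu$, and put $\Gamma(t)=\det(H^{\mathrm T}H)^{1/2}$. Since $\nabla L=H^{\mathrm T}(x-\mu)$, the point $t$ is stationary exactly when

$$
x=\Psi(t,z):=\mu(t)+z\quad\text{for some }z\in\ker H(t)^{\mathrm T}.
$$

For this $x$, the matrix $A(t,z)=-\nabla^2L(t)$ equals $H^{\mathrm T}H-\sum_i[z]_i\nabla^2[\mu]_i$. Projecting the derivative of $\Psi$ onto the range of $H$ shows that its absolute Jacobian determinant with respect to $dz\,dt$ is $|\det A|/\Gamma$.

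**A1 and A2.** By Sard's theorem, all stationary points are nondegenerate for almost every $x$. The image under $\Psi$ of $\{t\in\partial\Theta\}$ is a null set, so almost surely no stationary point lies on the boundary. Periodicity then gives A1.

Near such an $x$, the stationary points are finitely many smooth functions of $x$. For two distinct ones $c,c'$, the gradient of $L(c)-L(c')$ with respect to $x$ is $\mu(c)-\mu(c')\ne0$. Ties therefore have probability zero.

Nondegenerate stationary points are nonsingular solutions of $2J$ polynomial equations of bounded degree in the variables $\cos[t]_i$ and $\sin[t]_i$. Bézout's theorem bounds their number by a constant.

**A3.** Choose $C$ so that $M\le\bar M(x):=C(1+\|x\|)$, and define $\bar N_\delta\ge N_\delta$ with $\bar M$ in place of $M$. Let $\omega_J$ be the volume of the unit ball and $p$ the density of $x$. By the inverse function theorem, almost surely as $\delta\to0$,

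$$
\bar N_\delta\to\bar N:=\omega_J\bar M^J\sum_j|\det\nabla^2L(c_j)|^{-1}.
$$

For each $t$, $\det A(t,z)$ is a polynomial in $z$ that is positive at zero, so it is nonzero for almost every $z$. The area formula for $\Psi$ thus gives

$$
\mathbb E\bar N=\omega_J\int_\Theta\int\bar M(\Psi)^J\,p(\Psi)\,\Gamma^{-1}\,dz\,dt<\infty. \tag{15}
$$

To calculate $\mathbb E\bar N_\delta$, fix $t$ and substitute $x=\mu(t)+z+\delta H(H^{\mathrm T}H)^{-1}u$. Then $\nabla L(t)=\delta u$ and $dx=\delta^J\Gamma^{-1}\,du\,dz$, so

$$
\mathbb E\bar N_\delta=\int_\Theta\iint\mathbb 1\{\|u\|\le\bar M(x)\}\,p(x)\,\Gamma^{-1}\,du\,dz\,dt.
$$

For small $\delta$, the indicator forces $\|u\|\le C(1+\|z\|)$. Also $p(x)\le Ce^{-\|z\|^2/C}$, since $\|x-\mu(t)\|\ge\|z\|$ and $\mu$ is bounded. By dominated convergence, $\mathbb E\bar N_\delta$ tends to (15). Scheffé's lemma then gives $\bar N_\delta\to\bar N$ in $L^1$. For $\delta$ bounded away from zero, $\bar N_\delta$ is bounded by a constant. The family is therefore uniformly integrable, and A3 follows. ∎
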